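\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{mydef}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{rmk}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Online Procrustes Alignment: The Minimax Regret of Learning Rotations with Applications to Small-Loss Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kot{\l}owski and Warmuth (COLT 2011) asked for the minimax algorithm for learning a rotation of $\R^n$ online, and solved the case $n=2$. For larger $n$ the minimax regret was known up to a constant factor. We solve the game exactly, in every dimension, when the instances lie in an unknown subspace of dimension $k<n$: the value after $T\ge k$ rounds is $\sqrt{kT}$, and both players have explicit optimal strategies. For unrestricted instances we determine the value up to the factor $\sqrt{n/(n-1)}$, prove that it is $\sqrt{nT}-\Theta(\sqrt{T/n})$ once $T/n$ is large, and show that the formula $\sqrt{(n-1)T}$, exact in the plane, fails for every $n\ge3$. When the best rotation has loss at most $L$, we obtain regret $\sqrt{nL}+n$, with an asymptotically optimal leading constant. The minimax regret is $\sqrt{nL}+(\pi/2-1+o(1))n$ for $n\ll L\ll n^3$.
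\end{abstract}

\section{Introduction}

Aligning two families of vectors by a rotation is a basic step in attitude estimation, in shape analysis and in the comparison of learned embeddings. When all the pairs are given at once, one singular value decomposition solves the problem \cite{wahba,umeyama}. Smith and Warmuth \cite{sw} proposed the online version, in which a learner predicts the image of each vector before seeing it and is compared with the best rotation in hindsight. Arora \cite{arora} gave a deterministic algorithm. Hazan, Kale and Warmuth \cite{hkw} showed that deterministic algorithms have linear regret, gave a randomized algorithm with regret $\sqrt{nT}$, and proved that this is optimal within a constant factor.

A constant factor is too coarse to tell which algorithm or regularizer is the right one for rotations. Kot{\l}owski and Warmuth \cite{kw} therefore posed the open problem of finding the minimax algorithm, and worked out the planar case. To our knowledge, even the leading constant of the regret has remained unknown beyond the plane. The same holds for bounds in terms of the loss $L$ of the best rotation. The conference version of \cite{hkw} announced a bound of order $\sqrt{nL}$; its authors later corrected that analysis, and the journal version states its guarantee in terms of $T$.

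We study the game modulo rotations of the instances and of the outcomes. Its state is then a list of signed singular values. As long as one direction is unused, the adversary can put all its randomness into the singular vectors, which the comparator follows at no cost, and steer the singular values deterministically. This leads to the following results.

\begin{itemize}
\item[-] \textbf{Exact solution for instances that do not span.} If the instances are known in advance, the value is the sum of the square roots of the eigenvalues of their scatter matrix (Theorem~\ref{thm:design}). If they are chosen adversarially in an unknown subspace of dimension $k<n$, it is $\sqrt{kT}$ (Theorem~\ref{thm:rank}). We give a closed-form minimax algorithm in both cases.
\item[-] \textbf{Unrestricted instances.} The value lies between $\sqrt{(n-1)T}$ and $\sqrt{nT}$, so the algorithm of \cite{hkw} is minimax up to a factor $1+O(1/n)$. For $n\ge3$ and large $T/n$, the value stays a fixed fraction of this interval away from both ends (Theorem~\ref{thm:general}).
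\item[-] \textbf{Application to small losses.} We find the first two terms of the minimax regret under a loss budget (Theorems~\ref{thm:budget} and~\ref{thm:second}).
\end{itemize}

One part of the question of \cite{kw} remains open. For a fixed $n\ge3$ and instances that span $\R^n$, we do not find the exact value or an exactly minimax algorithm in closed form. Remark~\ref{rmk:limit} describes the limiting constant by a differential equation.

Our basic adversary is a matrix form of the orthogonal adversary of Abernethy, Bartlett, Rakhlin and Tewari \cite{abrt} for the Euclidean ball, and the learner of Theorem~\ref{thm:design} is a matrix form of theirs. The trace of the square root of a scatter matrix is known to bound the regret, up to constants, for AdaGrad \cite{dhs} and its one-sided matrix versions \cite{asgo,xie}.

\section{Reminder: the Procrustes problem, the online game and matrix inequalities}

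\subsection{The Procrustes problem}
Throughout, $n\ge2$. We write $|x|$ for the Euclidean norm of a vector, $\sigma_1\ge\dots\ge\sigma_n$ for the singular values of $S\in\R^{n\times n}$, and $\|S\|_F$, $\|S\|_*$ for its Frobenius and nuclear norms. The best alignment by a rotation has value \cite{umeyama}
\begin{equation}\label{eq:h}
h(S):=\max_{R\in SO(n)}\tr(R^\top S)=\sigma_1+\dots+\sigma_{n-1}+\operatorname{sign}(\det S)\,\sigma_n .
\end{equation}
The function $h$ is convex, $1$-Lipschitz for $\|\cdot\|_*$, and invariant under rotations on either side. Moreover $h(S)\le\|S\|_*$, with equality when $S$ is singular.

\subsection{The online game}
In round $t$ the learner receives a unit vector $x_t$, called the instance, and picks a distribution for a rotation $R_t$. The adversary, who knows this distribution, picks a unit vector $y_t$. The learner loses
\[
\tfrac12\E|R_tx_t-y_t|^2=1-w_t\cdot y_t,\qquad w_t=\E R_tx_t .
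\]
Every $w$ in the unit ball can be realized: write $w=ru$ with $|u|=1$, and rotate $x_t$ to $\pm u$ with probabilities $(1\pm r)/2$. We therefore let the learner choose $w_t$ directly, with $|w_t|\le1$.

Put $S_t=\sum_{s\le t}y_sx_s^\top$. The best rotation has loss $L_T=T-h(S_T)$, and the regret is
\begin{equation}\label{eq:regret}
\mathrm{Reg}_T=h(S_T)-\sum_{t=1}^Tw_t\cdot y_t .
\end{equation}

\begin{mydef}
Let $1\le k\le n$, and consider the sequences whose instances span at most $k$ dimensions. We denote by $V_{n,k}(T)$ the minimax regret over those of length $T$, and by $B_{n,k}(L)$ the minimax regret over those of any length with $L_T\le L$. The learner knows $k$ and either $T$ or $L$, but not the subspace. The unrestricted games have values $V_n=V_{n,n}$ and $B_n=B_{n,n}$.
\end{mydef}

A \emph{centered strategy} is a random sequence, independent of the learner, in which $x_t$ is determined by the past and $y_t$ has conditional mean zero. By \eqref{eq:regret}, every learner has expected regret $\E h(S_T)$ against it.

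\subsection{Matrix inequalities}
We use three classical facts.
\begin{itemize}
\item[(F1)] \emph{Klein's inequality} \cite{carlen}. If $f$ is concave and $C^1$ on an interval containing the spectra of the symmetric matrices $A$ and $A'$, then $\tr f(A')\le\tr f(A)+\tr\big(f'(A)(A'-A)\big)$. By continuity this covers the square root with $A\succ0$ and $A'\succeq0$.
\item[(F2)] \emph{Mirsky's inequality} \cite{bhatia}. We have $\sum_i|\sigma_i(S)-\sigma_i(S')|\le\|S-S'\|_*$.
\item[(F3)] \emph{Tight frames} \cite{gkk}. For $T\ge k$ there are unit vectors $x_1,\dots,x_T\in\R^k$ with $\sum_tx_tx_t^\top=(T/k)I_k$.
\end{itemize}

\section{A Martingale Formulation and a Family of Potentials}

By backward induction $V_n(T)=U_T(0)$, where $U_0=h$ and
\begin{equation}\label{eq:bellman}
U_m(S)=\max_{|x|=1}\ \min_{|w|\le1}\ \max_{|y|=1}\ \big[U_{m-1}(S+yx^\top)-w\cdot y\big].
\end{equation}
Each $U_m$ inherits from $h$ its convexity, its Lipschitz constant and its invariance. Dual forms of such recursions are standard \cite{aabr}. Here centered strategies attain the value exactly.

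\begin{prop}\label{prop:mart}
We have $U_m(S)=\max\E\,h\big(S+\sum_{t\le m}y_tx_t^\top\big)$, where the maximum is over centered strategies.
\end{prop}

\begin{proof}
Fix $S$ and $x$. The function $f(y)=U_{m-1}(S+yx^\top)$ is convex and $1$-Lipschitz on $\R^n$. Let $\psi(w)=\max_{|y|=1}[f(y)-w\cdot y]$. Every centered law on the sphere satisfies $\E f(y)\le\psi(w)$ for all $w$.

Since $\psi$ is convex and coercive, it has a minimizer $w^*$ on $\R^n$. The condition $0\in\partial\psi(w^*)$ gives a finitely supported centered law on the maximizers $y$ in $\psi(w^*)$. For this law $\E f(y)=\psi(w^*)$.

Suppose that $|w^*|>1$, and let $\omega=w^*/|w^*|$. Some maximizer has $y\cdot\omega\ge0$. For small $\epsilon>0$, the point $y'=y-\epsilon\omega$ is within $\epsilon^2/2$ of the unit ball, and
\[
f(y')-w^*\cdot y'\ge\psi(w^*)+\epsilon(|w^*|-1).
\]
So the convex function $f(y)-w^*\cdot y$ exceeds, somewhere in the ball, its maximum over the sphere. This is impossible. Hence $|w^*|\le1$, and the inner min-max in \eqref{eq:bellman} equals $\max_{\E y=0}\E f(y)$. We conclude by induction on $m$.
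\end{proof}

Most of our learners come from the following potentials.

\begin{mydef}
A \emph{weight} is a continuous nonincreasing function $K:[0,\infty)\to(0,\infty)$ with $rK(r)\le1$. Its potential and its offset are
\[
\Phi_K(S)=\sum_{i=1}^n\int_0^{\sigma_i}rK(r)\,dr,\qquad b_K=\int_0^\infty\big(1-rK(r)\big)\,dr .
\]
Given $S$ and a unit vector $x$, we set $v=SK(\sqrt{S^\top S})\,x$ and $\kappa=x^\top K(\sqrt{S^\top S})\,x$.
\end{mydef}

The definition gives $\Phi_K(0)=0$ and
\begin{equation}\label{eq:offset}
\Phi_K(S)\ge h(S)-b_K\rank S .
\end{equation}
Let $p_i$ be the squared coordinates of $x$ in a basis of right singular vectors of $S$. Then
\begin{equation}\label{eq:vk}
|v|^2=\sum_ip_i\,\sigma_i^2K(\sigma_i)^2\le1,\qquad\kappa=\sum_ip_iK(\sigma_i)\le K(0).
\end{equation}
The basic example is the Huber weight $K_a(r)=1/\max(r,a)$, whose offset is $a/2$.

\begin{lemma}\label{lem:step}
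For every unit vector $y$, every $\kappa'\ge\kappa$ and every $\lambda\in(0,1]$,
\[
\Phi_K(S+yx^\top)-\Phi_K(S)\le\lambda\,v\cdot y+\frac{\lambda\kappa'}2+\frac{(1-\lambda)(\lambda^{-1}-|v|^2)}{2\kappa'} .
\]
\end{lemma}

\begin{proof}
We have $\Phi_K(S)=\tr f(S^\top S)$ with $f'(u)=K(\sqrt u)/2$, so $f$ is concave. By (F1), every $d\in\R^n$ satisfies
\[
\Phi_K(S+dx^\top)-\Phi_K(S)\le v\cdot d+\frac{\kappa'}2|d|^2=\frac{|v+\kappa'd|^2-|v|^2}{2\kappa'} .
\]
By (F2) and $rK(r)\le1$, we also have $\Phi_K(S+yx^\top)\le\Phi_K(S+dx^\top)+|y-d|$.

Let $z=v+\kappa'y$, and choose $d$ so that $v+\kappa'd=\lambda z$. Then $|y-d|=(1-\lambda)|z|/\kappa'$. Adding the two bounds and using $2|z|\le\lambda|z|^2+\lambda^{-1}$, we find that the increment is at most
\[
\frac{\lambda|z|^2+(1-\lambda)/\lambda-|v|^2}{2\kappa'} .
\]
Expanding $|z|^2=|v|^2+2\kappa'v\cdot y+\kappa'^2$ gives the statement.
\end{proof}

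\section{Study of the game with a fixed horizon}

\subsection{Case of instances known in advance}

\begin{thm}\label{thm:design}
Suppose that $x_1,\dots,x_T$ are fixed and known to the learner. Put $C_t=\sum_{s\ge t}x_sx_s^\top$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $C_1$. The minimax regret lies between $\sum_{i<n}\sqrt{\lambda_i}$ and $\sum_{i\le n}\sqrt{\lambda_i}$. The upper bound is guaranteed by
\begin{equation}\label{eq:alg}
w_t=S_{t-1}\big(S_{t-1}^\top S_{t-1}+C_t\big)^{-1/2}x_t ,
\end{equation}
where the inverse is taken on the range. In particular, if the instances do not span $\R^n$, the value is $\tr C_1^{1/2}$ and \eqref{eq:alg} is minimax.
\end{thm}

\begin{proof}
Let $M_t=S_t^\top S_t+C_{t+1}$. Since $S_{t-1}^\top S_{t-1}\preceq M_{t-1}$, we have $|w_t|\le1$. Moreover
\[
M_t-M_{t-1}=S_{t-1}^\top y_tx_t^\top+x_ty_t^\top S_{t-1},
\]
and the range of $M_t$ lies in that of $M_{t-1}$. Applying (F1) on the latter range gives $\tr M_t^{1/2}\le\tr M_{t-1}^{1/2}+w_t\cdot y_t$. Summing over $t$ yields $\|S_T\|_*\le\tr C_1^{1/2}+\sum_tw_t\cdot y_t$, which is the upper bound.

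For the lower bound, let $P$ project onto the first $n-1$ eigenvectors of $C_1$. The matrix $S_{t-1}P$ is singular, so some unit vector $z_t$ is orthogonal to its range. Play $y_t=\pm z_t$ with a fair sign. The cross terms vanish in every round, so $(S_TP)^\top(S_TP)=PC_1P$ whatever the signs are. Thus $\sigma_i(S_T)\ge\sigma_i(S_TP)=\sqrt{\lambda_i}$ for $i<n$.

Let $J$ be a reflection. Both $(y_t)$ and $(Jy_t)$ are centered strategies, and by \eqref{eq:h},
\[
\tfrac12\big(h(S_T)+h(JS_T)\big)=\sum_{i<n}\sigma_i(S_T)\ge\sum_{i<n}\sqrt{\lambda_i}.
\]
One of the two therefore forces the stated regret.
\end{proof}

\subsection{Case of instances in an unknown subspace}

\begin{thm}\label{thm:rank}
For $k\le n$, the learner
\begin{equation}\label{eq:huber}
w_t=S_{t-1}K_a\Big(\sqrt{S_{t-1}^\top S_{t-1}}\Big)x_t,\qquad a=\sqrt{T/k},
\end{equation}
has regret at most $\sqrt{kT}$ whenever the instances span at most $k$ dimensions. For $k<n$,
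\[
V_{n,k}(T)=\sqrt{\min(k,T)\,T}.
\]
In particular, \eqref{eq:huber} is minimax when $k<n$ and $T\ge k$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:step} with $\lambda=1$ and $\kappa'=1/a$ gives $\Phi_{K_a}(S_T)\le\sum_tw_t\cdot y_t+T/(2a)$. By \eqref{eq:offset}, the regret is at most $ka/2+T/(2a)=\sqrt{kT}$. The learner $w_t=0$ has regret at most $T$.

For the lower bound, apply Theorem~\ref{thm:design} to a tight frame (F3) of a subspace of dimension $\min(k,T)$.
\end{proof}

The learner \eqref{eq:huber} clips the singular values of $S_{t-1}/a$ at one. In other words, it follows the leader regularized by the squared Frobenius norm on the spectral ball. The lower bound uses a fixed subspace, so Theorem~\ref{thm:rank} also solves the game of learning an isometric embedding of $\R^k$ into $\R^n$, for $k<n$, with no restriction on the instances.

\subsection{Case of unrestricted instances}

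\begin{thm}\label{thm:general}
For all $n\ge2$ and $T\ge n-1$,
\[
\sqrt{(n-1)T}\le V_n(T)\le\sqrt{nT}.
\]
Moreover, there are absolute constants $c,C>0$ such that, for all $n\ge3$ and $T\ge Cn$,
\begin{equation}\label{eq:strict}
(n-1+c)\,T\le V_n(T)^2\le(n-c)\,T .
\end{equation}
\end{thm}

\begin{proof}
The first statement follows from Theorem~\ref{thm:rank} and $V_n\ge V_{n,n-1}$. Its upper half is the bound of \cite{hkw}.

\medskip\noindent\textbf{Lower bound in \eqref{eq:strict}.}
Identify $\R^2$ with $\mathbb C$, and write a real $2\times2$ matrix as $Az=(pz+q\bar z)/2$. Then $h(A)=|p|$, and rotations on both sides bring $A$ to $\frac12\diag(|p|+|q|,\,|p|-|q|)$.

\begin{claim}\label{cl:plane}
In the plane, there is a centered strategy under which, in each round, $|p|^2$ increases by exactly one and $q$ moves by a fair $\pm1$.
\end{claim}

Indeed, adding $yx^\top$ adds $y\bar x$ to $p$ and $yx$ to $q$. Take a unit $u$ orthogonal to $p$, choose $x$ with $x^2=\bar u$, and play $y=\pm\bar x$. Then $y\bar x=\pm u$ and $yx=\pm1$, which proves the claim.

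Now let $n=3$. Playing this strategy in a coordinate plane shows that
\begin{equation}\label{eq:plane}
U_m\big(\diag(d_1,d_2,d_3)\big)\ge d_i+\sqrt{(d_j+d_l)^2+m}\qquad\text{whenever }\{i,j,l\}=\{1,2,3\}.
\end{equation}
Let $N=\lfloor T/2.21\rfloor$. In $N$ rounds with a constant instance, the adversary of Theorem~\ref{thm:design} reaches $\diag(\sqrt N,0,0)$ up to rotations. It then plays Claim~\ref{cl:plane} for $N$ rounds in the last two coordinates. Up to rotations, the state becomes
\[
\sqrt N\,\diag\Big(1,\frac{1+G}2,\frac{1-G}2\Big),
\]
where $\sqrt N\,G$ is the absolute value of a simple random walk at time $N$. At least $0.21N$ rounds remain.

By \eqref{eq:plane} with $i=1$, this state is always worth at least $2.1\sqrt N$. With $i=2$ and $z=(3-G)/2$, it is worth at least $(2-z+\sqrt{z^2+0.21})\sqrt N$. This expression decreases in $z$, so it exceeds $2.178\sqrt N$ when $G\ge2$. By the central limit theorem, that event has probability more than $0.045$ for large $N$. Hence $V_3(T)\ge2.1035\sqrt N$. Since $2.1035^2>2.002\cdot2.21$, we obtain $V_3(T)^2\ge2.002\,T$ for all large $T$.

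For $n>3$, put $\ell^2=T/(n-1)$ and $T'=\lfloor2\ell^2\rfloor$. Spend $T-T'\ge(n-3)\ell^2$ rounds on a tight frame of $\R^{n-3}$, as in Theorem~\ref{thm:design}. Up to rotations, the state is diagonal, with $n-3$ entries at least $\ell$ and three zeros. Then play an optimal centered strategy in the last three coordinates. Once $\ell$ exceeds an absolute constant,
\[
V_n(T)\ge(n-3)\ell+\sqrt{2.002\,(2\ell^2-1)}\ge\big(n-1+\tfrac1{2000}\big)\ell .
\]
Therefore $V_n(T)^2\ge(n-1+10^{-3})T$.

\medskip\noindent\textbf{Upper bound in \eqref{eq:strict}.}
Now put $\ell^2=T/n$, and let $D(S)$ be the Frobenius distance from $S$ to $\ell\cdot SO(n)$. Then $D(S)^2=\|S\|_F^2-2\ell h(S)+n\ell^2$. Take an optimal centered strategy, given by Proposition~\ref{prop:mart}. Since $\E\|S_T\|_F^2=T$,
\begin{equation}\label{eq:deficit}
V_n(T)=n\ell-\frac{\E D(S_T)^2}{2\ell}.
\end{equation}
Assume $\ell\ge64$, and let $m=\lfloor\ell^2/4096\rfloor\ge2^{-13}\ell^2$.

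\begin{claim}
Conditionally on the first $T-m$ rounds, $\E D(S_T)^2\ge m/8$.
\end{claim}

All expectations in the proof of the claim are conditional. Let $Z_j=S_{T-m+j}-S_{T-m}$. The increments are centered and have norm one, so $\E\|Z_j\|_F^2=j$ and $\E\|Z_{j+1}\|_F^4\le\E\|Z_j\|_F^4+6j+1$. Thus $\E\|Z_m\|_F^4\le3m^2$.

If $D(S_{T-m})\ge2\sqrt m$, the triangle inequality gives $\E D(S_T)^2\ge m$. Otherwise, after rotating the outcomes, we may assume that $\ell I$ is a nearest point to $S_{T-m}$. Let $X=S_T-\ell I$ and $\sym X=(X+X^\top)/2$. Every increment has $\|\sym(yx^\top)\|_F^2\ge1/2$, so
\[
\E\|\sym X\|_F^2\ge\frac m2,\qquad\big(\E\|X\|_F^4\big)^{1/2}\le(2+3^{1/4})^2m\le11m .
\]
We now linearize the distance to the rotations, as in geometric rigidity estimates \cite{fjm}. Let $\ell R$ be a nearest point to $S_T$. Then $\ell\|R-I\|_F\le2\|X\|_F$ and $\sym(R-I)=-\frac12(R-I)^\top(R-I)$. It follows that
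\[
\|\sym X\|_F\le D(S_T)+2\|X\|_F^2/\ell .
\]
Taking $L^2$ norms gives $(\E D(S_T)^2)^{1/2}\ge\sqrt{m/2}-22m/\ell\ge0.36\sqrt m$, which proves the claim.

By \eqref{eq:deficit}, $V_n(T)\le(n-2^{-17})\ell$, and so $V_n(T)^2\le(n-2^{-17})T$.
\end{proof}

\begin{rmk}
For $n=2$ we have $h=|p|$, and $\E|p|^2=T$ under every centered strategy. This recovers the value $V_2(T)=\sqrt T$ of \cite{kw}. For $n=3$, the formula $\sqrt{(n-1)T}$ already fails at $T=4$. Indeed, the three phases above with $1$, $2$ and $1$ rounds give
\[
V_3(4)\ge\tfrac12\Big(1+\sqrt{1/2}+\sqrt{3/2}\Big)+\tfrac12\big(1+\sqrt3\big)>2.831>\sqrt8 .
\]
\end{rmk}

In dimension three, quaternions give a better explicit learner.

\begin{prop}
For $T\ge2$ we have $1.414\sqrt T\le V_3(T)\le\frac32\sqrt{T\log3}\le1.573\sqrt T$.
\end{prop}

\begin{proof}
The lower bound is in Theorem~\ref{thm:general}. The rotation $R(\xi)$ given by a unit quaternion $\xi\in\R^4$ is quadratic in $\xi$ \cite{horn}. So $y_t\cdot R(\xi)x_t=\xi^\top A_t\xi$ for a symmetric matrix $A_t$ of operator norm at most one. It therefore suffices to compete on the gains $\tr(A_t\rho)$ over the $4\times4$ matrices $\rho\succeq0$ of trace one, and to draw $\xi$ with $\E\xi\xi^\top=\rho$.

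The function $\tr\rho\log\rho$ is $1$-strongly convex on this set for the trace norm \cite{yu}. Composing it with $\rho\mapsto(8\rho+I)/12$ gives a regularizer with modulus $\mu=4/9$. Its maximum and minimum differ by
\[
\Delta=\log4+\tfrac34\log\tfrac34+\tfrac14\log\tfrac1{12}=\tfrac12\log3 .
\]
Following the regularized leader, with the best constant step size, has regret at most $\sqrt{2\Delta T/\mu}$ \cite{orabona}.
\end{proof}

\begin{rmk}\label{rmk:limit}
Peng's central limit theorem \cite{peng} concerns martingales whose increment laws are chosen adaptively from a fixed family of centered laws with a common bounded support. For Lipschitz $g$, it states that $\sup\E g(S_T/\sqrt T)\to u(1,0)$. Here $u$ is the viscosity solution of $\partial_tu=\frac12\sup\E\,\nabla^2u[X,X]$ with $u(0,\cdot)=g$, and the supremum is over the laws of $X$ in the family. By Proposition~\ref{prop:mart}, $V_n(T)/\sqrt T$ therefore converges to $u(1,0)$, where
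\[
\partial_tu=\tfrac12\max_{|x|=|y|=1}\nabla^2u[yx^\top,yx^\top],\qquad u(0,\cdot)=h .
\]
We have no closed form for this constant when $n\ge3$.
\end{rmk}

\section{Application: Learning Rotations When the Best Rotation Has Small Loss}

When the data are nearly aligned by some rotation, $L_T$ is much smaller than $T$, and the regret should not depend on the horizon. The adversary now has a new option: it can bias $y_t$ toward the current best fit and so spend its budget more slowly. The parameter $\lambda$ of Lemma~\ref{lem:step} handles such moves.

Fix $\theta\in(0,1]$, and set $\alpha=1/(1+\theta)$ and $\eta=1-\alpha$. We call a weight $K$ \emph{safe at} $(S,x)$ if some $w$ with $|w|\le1$ satisfies
\begin{equation}\label{eq:safe}
\Phi_K(S+yx^\top)-\Phi_K(S)\le\alpha\,w\cdot y+\eta\qquad\text{for all unit }y .
\end{equation}
Suppose that $K$ is safe everywhere and that the learner plays such a $w$ in every round. Summing \eqref{eq:safe} and using \eqref{eq:offset} gives $\alpha\sum_t(1-w_t\cdot y_t)\le L_T+kb_K$. Hence, for every $T$,
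\begin{equation}\label{eq:smallloss}
\mathrm{Reg}_T\le\theta L_T+(1+\theta)\,k\,b_K .
\end{equation}

\subsection{Bounds for every budget}

Let $\kappa_*:[0,1]\to\R$ be the continuous function that equals $2\eta$ on $[0,\alpha^2]$, is affine on $[\alpha^2,1]$, and has $\kappa_*(1)=\eta/\alpha$. Since $\alpha\ge1/2$, it is concave and nonincreasing.

\begin{lemma}\label{lem:safe}
If $\kappa\le\kappa_*(|v|^2)$, then \eqref{eq:safe} holds with $w=v/\max(\alpha,|v|)$.
\end{lemma}

\begin{proof}
Put $\nu=|v|$. If $\nu\le\alpha$, use Lemma~\ref{lem:step} with $\lambda=1$ and $\kappa'=2\eta$. Otherwise take
\[
\lambda=\frac\alpha\nu,\qquad\kappa'=\frac{\eta\nu}\alpha+(1-\nu)\sqrt{\frac\nu\alpha}.
\]
As a function of $u=\nu^2$, we have $\kappa'=\eta u^{1/2}/\alpha+(u^{1/4}-u^{3/4})/\sqrt\alpha$. This is concave on $[\alpha^2,1]$ and agrees with $\kappa_*$ at both ends, so $\kappa'\ge\kappa_*(\nu^2)\ge\kappa$. Next,
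\[
(\lambda\kappa'-\eta)^2=\frac{\alpha(1-\nu)^2}\nu=\eta^2-\frac{(\nu-\alpha)(1-\alpha\nu)}\nu=\eta^2-\lambda(1-\lambda)(\lambda^{-1}-\nu^2).
\]
Expanding the square shows that the last two terms in Lemma~\ref{lem:step} add up to $\eta$. Finally, $\lambda v=\alpha w$.
\end{proof}

\begin{thm}\label{thm:budget}
For $k\le n$, we have $B_{n,k}(L)\le\sqrt{kL}+3k/4$ if $L\ge k/4$, and $B_{n,k}(L)\le L+k$ otherwise. For $k<n$ and $L\ge0$,
\[
B_{n,k}(L)\ge\sqrt{kL+k^2/4}+\frac{k-1}2 .
\]
In particular, $\sqrt{(n-1)L}+\frac{n-2}2\le B_n(L)\le\sqrt{nL}+n$ for all $L\ge0$.
\end{thm}

\begin{proof}
The map $\nu\mapsto r=\nu/\kappa_*(\nu^2)$ is an increasing bijection from $[0,1]$ onto $[0,\alpha/\eta]$. Define $K(r)=\kappa_*(\nu^2)$ on this interval and $K(r)=1/r$ beyond it. This is a weight, and $K(r)\le\kappa_*(r^2K(r)^2)$ for all $r$. By \eqref{eq:vk} and the concavity of $\kappa_*$, we have $\kappa\le\kappa_*(|v|^2)$ at every $(S,x)$. So $K$ is safe everywhere by Lemma~\ref{lem:safe}. Its offset is
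\[
b_K=\int_0^1\frac{\nu\,d\nu}{\kappa_*(\nu^2)}=\frac{\alpha^2}{4\eta}+\frac{\alpha(1+\alpha)}2\cdot\frac{\log(2\alpha)}{2\alpha-1}\le\alpha\Big(\frac1{4\theta}+\frac34\Big),
\]
with the quotient read as $1$ when $\alpha=1/2$. The last step uses $\log u\le3(u-1)/(u+2)$ on $[1,2]$, which follows by differentiation. By \eqref{eq:smallloss}, the regret is at most $\theta L+k/(4\theta)+3k/4$. Choosing $\theta=\min(1,\sqrt{k/(4L)})$ gives the upper bounds.

For the lower bound, let $T^*\ge k$ solve $T^*-\sqrt{kT^*}=L$, so that $\sqrt{kT^*}=k/2+\sqrt{kL+k^2/4}$. Run the adversary of Theorem~\ref{thm:rank} for $T=\lfloor T^*\rfloor$ rounds. On every realization $L_T=T-\sqrt{kT}\le L$. The expected regret is $\sqrt{kT}\ge\sqrt{kT^*}-1/2$.
\end{proof}

\subsection{The second-order term}

Theorem~\ref{thm:budget} leaves the coefficient of $k$ undetermined. We now find it.

\begin{thm}\label{thm:second}
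As $L/k\to\infty$, uniformly in $1\le k<n$,
\[
B_{n,k}(L)=\sqrt{kL}+\Big(\frac\pi2-1+o(1)\Big)k .
\]
The upper bound also holds for $k=n$. Consequently, $B_n(L)=\sqrt{nL}+(\pi/2-1+o(1))n$ when $L/n\to\infty$ and $L/n^3\to0$.
\end{thm}

\begin{proof}
The consequence follows from $B_n\ge B_{n,n-1}$ and $\sqrt{nL}-\sqrt{(n-1)L}\le\sqrt{L/n}$. For the two bounds, fix $\epsilon\in(0,1)$.

\medskip\noindent\textbf{Lower bound.}
The adversary builds the first $k$ columns of $S$ one after another, using the instance $e_j$ for column $j$. Suppose that the current column is $ru$ with $|u|=1$, and let $u'$ be a unit vector orthogonal to the range of $S$. It exists because $k<n$. A move with bias $c\in[0,1]$ is
\[
y=cu\pm\sqrt{1-c^2}\,u'
\]
with a fair sign; we take $c=0$ when $r=0$. The columns stay orthogonal, the length of the current one becomes $\sqrt{r^2+2rc+1}$, and the conditional expectation of $w\cdot y$ is at most $c$. Also, $h(S)$ is the sum of the column lengths. So a column built in $N$ rounds, with final length $r_N$, adds $N-r_N$ to $L_T$ and at least $r_N-\sum_tc_t$ to the expected regret.

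Let $a^2=\lfloor L/k\rfloor$. Play $a^2$ moves without bias, which gives $r=a$. Then, while $z=r/a<2$, use the bias $c(z)=\max(\epsilon,\sqrt{z-1})$. Each of these moves increases $r$ by $c+(1-c^2)/(2r)+O(a^{-2})$. By Riemann sums, as $a\to\infty$ their number is
\[
a\int_1^2\frac{dz}{c(z)}+o(a)=(2-\epsilon)a+o(a).
\]
The column thus adds $a^2-\epsilon a+o(a)$ to $L_T$, which is at most $L/k$ for large $a$. It adds to the expected regret at least
\[
a+\int_1^2\frac{1-c(z)^2}{2z\,c(z)}\,dz+o(1).
\]
We have $a=\sqrt{L/k}-o(1)$. As $\epsilon\to0$, the integral increases to $\int_0^1\frac{1-c^2}{1+c^2}\,dc=\frac\pi2-1$. Summing over the $k$ columns proves the lower bound.

\medskip\noindent\textbf{Upper bound.}
Let $s_0(z)=1-2\sqrt{z-1}/z$ on $[1,2]$ and $s_0(z)=0$ for $z\ge2$. On $(1,2)$ its derivative is $-(2-z)/(z^2\sqrt{z-1})$, so $s_0$ is convex and nonincreasing. Its integral is $\pi-3$. Take a fine piecewise linear interpolant of $s_0$ and add $\epsilon(5-z)_+$. On $[1,\infty)$, the result is a finite sum
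\[
s(z)=\sum_{j\ge1}\mu_j(1-z/\zeta_j)_+,\qquad\mu_j>0,\quad\zeta_j>1 .
\]
It satisfies $s\ge s_0+\epsilon\mathbf 1_{[1,4]}$ and $\int_1^\infty s\le\pi-3+9\epsilon$.

Take $\theta=\sqrt{k/(4L)}$, so that $\eta\to0$. From now on, implied constants depend only on $\epsilon$. Put $M=\sum_j\mu_j$ and $a=(1-\eta s(1))/(2\eta)$, and consider the convex combination of Huber weights
\[
K=(1-\eta M)K_a+\eta\sum_j\mu_jK_{a\zeta_j}.
\]
With $z=r/a$, we have
\begin{equation}\label{eq:slope}
rK(r)=\min(z,1)\,\big(1-\eta\,s(\max(z,1))\big).
\end{equation}
Hence $K(0)=2\eta$, and
\[
b_K=\frac{a(1+\eta s(1))}2+a\eta\int_1^\infty s\ \le\ \frac1{4\eta}+\frac{\pi-3+9\epsilon}2 .
\]
Since $1/\eta=(1+\theta)/\theta$, the right side of \eqref{eq:smallloss} is at most $\sqrt{kL}+(\frac\pi2-1+\frac92\epsilon+O(\theta))k$. It remains to prove the following.

\begin{claim}
If $\eta$ is small enough in terms of $\epsilon$, then $K$ is safe at every $(S,x)$.
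\end{claim}

Let $v,\kappa$ correspond to $K$, and let $v_0,\kappa_0$ correspond to $K_a$. The quantities $\Phi_K$, $v$ and $\kappa$ are linear in the weight.

If $|v|\le\alpha$, Lemma~\ref{lem:safe} applies to $K$, because $\kappa\le2\eta$. If $\kappa_0\le\eta$, it applies to each Huber component, because $K_{a\zeta_j}\le K_a$ and $\kappa_*\ge\eta$; we then average the resulting vectors $w$. So assume that $|v|>\alpha$ and $\kappa_0>\eta$.

With $p_i$ as in \eqref{eq:vk} and $z_i=\max(\sigma_i/a,1)$, define
\[
\gamma=\frac{1-|v_0|^2}{2\eta},\qquad\bar s=\sum_ip_is(z_i),\qquad q=\sum_i\frac{p_i}{\min(z_i,2)},\qquad\beta=2\sqrt{q(1-q)} .
\]
Then $q\in[\frac12,1]$. Since $1\ge|v_0|\ge|v|>\alpha$, we also have $\gamma\in[0,1]$. By \eqref{eq:vk} and \eqref{eq:slope},
\begin{equation}\label{eq:expand}
|v|^2=1-2\eta(\gamma+\bar s)+O(\eta^2),\qquad v\cdot v_0=1+O(\eta).
\end{equation}
In particular, $\gamma+\bar s\le1+O(\eta)$.

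The condition $\kappa_0>\eta$ reads $\sum_ip_i/z_i>a\eta=\frac12-O(\eta)$. So, for small $\eta$, the indices with $z_i\le4$ have total weight $\sum p_i\ge1/4$. Moreover $1-s_0(z)=2\sqrt{u(1-u)}$ with $u=1/\min(z,2)$, and this is concave in $u$. Jensen's inequality gives
\[
1-\bar s\le\beta-\epsilon/4 .
\]
Set $\tau=1-\gamma-\bar s+\epsilon/8$. For small $\eta$ we have $\tau>0$, and $\tau+\gamma\le\beta-\epsilon/8$. Therefore
\begin{equation}\label{eq:tau}
\tau(\tau+2\gamma)\le(\tau+\gamma)^2\le\beta^2-\epsilon^2/64 .
\end{equation}

Apply Lemma~\ref{lem:step} to $K_a$ with $\lambda=1-\eta\tau$ and $\kappa'=q/a\ge\kappa_0$. Apply it to the other components with $\lambda=1$ and $\kappa'=1/a$. Taking the convex combination, we get
\[
\Phi_K(S+yx^\top)-\Phi_K(S)\le g\cdot y+E,\qquad g=v-(1-\eta M)\eta\tau\,v_0,
\]
where $E$ does not depend on $y$. By \eqref{eq:expand},
\[
|g|^2=1-2\eta(1+\epsilon/8)+O(\eta^2)\le\alpha^2
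\]
for small $\eta$. The components with $j\ge1$ contribute $O(\eta^2)$ to $E$, and $q/a=2\eta q+O(\eta^2)$. So \eqref{eq:tau} gives, again for small $\eta$,
\[
E=\eta\Big(q+\frac{\tau(\tau+2\gamma)}{4q}\Big)+O(\eta^2)\le\eta\Big(1-\frac{\epsilon^2}{256}\Big)+O(\eta^2)\le\eta .
\]
Thus \eqref{eq:safe} holds with $w=g/\alpha$, which proves the claim. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{aabr} J. Abernethy, A. Agarwal, P. L. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. \emph{COLT}, 2009.
\bibitem{abrt} J. Abernethy, P. L. Bartlett, A. Rakhlin and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. \emph{COLT}, 2008.
\bibitem{asgo} K. An et al. ASGO: Adaptive structured gradient optimization. arXiv:2503.20762, 2025.
\bibitem{arora} R. Arora. On learning rotations. \emph{NIPS}, 2009.
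\bibitem{bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{carlen} E. Carlen. Trace inequalities and quantum entropy: an introductory course. \emph{Contemporary Mathematics} 529, 2010.
\bibitem{dhs} J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{Journal of Machine Learning Research} 12, 2011.
\bibitem{fjm} G. Friesecke, R. D. James and S. M\"uller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. \emph{Communications on Pure and Applied Mathematics} 55, 2002.
\bibitem{gkk} V. K. Goyal, J. Kova\v{c}evi\'c and J. A. Kelner. Quantized frame expansions with erasures. \emph{Applied and Computational Harmonic Analysis} 10, 2001.
\bibitem{hkw} E. Hazan, S. Kale and M. K. Warmuth. Learning rotations with little regret. \emph{Machine Learning} 104, 2016. Conference version in \emph{COLT}, 2010, with a corrigendum.
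\bibitem{horn} B. K. P. Horn. Closed-form solution of absolute orientation using unit quaternions. \emph{Journal of the Optical Society of America A} 4, 1987.
\bibitem{kw} W. Kot{\l}owski and M. K. Warmuth. Minimax algorithm for learning rotations. \emph{COLT} (open problem), 2011.
\bibitem{orabona} F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.
\bibitem{peng} S. Peng. \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.
\bibitem{sw} A. M. Smith and M. K. Warmuth. Learning rotations. \emph{COLT} (open problem), 2008.
\bibitem{umeyama} S. Umeyama. Least-squares estimation of transformation parameters between two point patterns. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 13, 1991.
\bibitem{wahba} G. Wahba. A least squares estimate of satellite attitude. \emph{SIAM Review} 7, 1965.
\bibitem{xie} S. Xie, T. Wang, S. Reddi, S. Kumar and Z. Li. Structured preconditioners in adaptive optimization: a unified analysis. \emph{ICML}, 2025.
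\bibitem{yu} Y.-L. Yu. The strong convexity of von Neumann's entropy. Note, 2013.
\end{thebibliography}
\end{document}
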